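# Exact Reachability of Continuum Ensembles of Formation Systems over Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuum ensemble of formation systems driven by a common input is known to be approximately path-controllable. We ask which profiles it can reach exactly, in finite time and with integrable inputs. We answer the question for ensembles indexed by an interval or a circle whose parameterization functions trace out an algebraic curve, as polynomials and trigonometric polynomials do. Each individual system has $N\ge n+3$ agents in $\mathbb R^n$. The information flow is any strongly connected digraph, except a directed cycle with zero or more disjoint edges made bidirectional. From a common nondegenerate configuration, a profile is reachable if and only if it extends holomorphically to the complex curve with exponential type, its simplex volumes jointly obey an exponential lower bound there, and it meets an explicit finite-order condition at the origin. The digraph enters only through the last condition, which is void if the curve misses the origin. On an interval, under the known hypotheses for approximate controllability, every such profile can be reached exactly while following, within any tolerance, any path of nondegenerate profiles that leads to it. The characterization can fail for $N=n+2$, although approximate controllability holds in that case.

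## 1. Introduction

In ensemble control, one input is broadcast to a family of systems that differ in a parameter. When the parameter ranges over a continuum, most targets cannot be attained, and controllability is understood in an approximate sense. An approximate result describes the closure of the reachable set. It does not tell whether a given target belongs to the set itself. We determine that set for a class of networked systems.

*Ensemble formation system.* The model is due to Chen [1]. Let $G=(V,E)$ be a digraph on $N$ vertices, and let $\rho_1,\dots,\rho_r$ be real analytic **parameterization functions** on a space $\Sigma$. Agent $i$ of system-$\sigma$ moves in $\mathbb R^n$ according to

$$\dot x_{\sigma,i}(t)=\sum_{j:\,v_iv_j\in E}\ \sum_{s=1}^r u_{ij,s}(t)\,\rho_s(\sigma)\,\bigl(x_{\sigma,j}(t)-x_{\sigma,i}(t)\bigr).\tag{1}$$

The integrable inputs $u_{ij,s}$ do not depend on $\sigma$. A **profile** assigns a configuration of the $N$ agents to each $\sigma$. We work under three assumptions:

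- **(A1)** $\Sigma$ is a compact interval or a circle, and $\rho=(\rho_1,\dots,\rho_r)$ is nonconstant with image in an algebraic curve.
- **(A2)** $G$ is strongly connected, and it has a strongly connected subgraph with at least $3$ and at most $N-1$ vertices.
- **(A3)** $N\ge n+3$.

Assumption (A1) covers polynomials, rational functions and trigonometric polynomials in $\sigma$. For $N\ge4$, the only strongly connected digraphs excluded by (A2) are directed $N$-cycles with zero or more disjoint edges made bidirectional (Remark 1).

*Outline of contribution.* Under (A1)–(A3), Theorem 3.1 gives a necessary and sufficient condition for a profile to be reachable from a strongly nondegenerate profile (Definition 1), such as a constant nondegenerate one.

The condition involves complex values of the parameter, which index no member of the ensemble. For example, let $\rho=(1,\sigma)$ and let all systems start from the same nondegenerate configuration. A common input can dilate system-$\sigma$ by exactly $e^{\sigma}$. No input can dilate it by $1+\sigma^2$, because that formation collapses at $\sigma=\pm\mathrm i$.

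Theorem 3.2 adds an exact terminal state to the path-controllability of [1] when $\Sigma$ is an interval. Proposition 3.3 shows that (A3) cannot be replaced by the bound $N\ge n+2$ of [1]. We also compute, at every depth, the span of the iterated commutators of the matrices in (1) (Proposition 4.2).

*Literature review on exact reachability.* Approximate ensemble controllability is studied in [3] for Bloch equations, in [4] for control-linear systems, and in [5] for linear systems. A single formation system is treated in [2], and its ensemble version in [1]. The commutator identities for formation systems appear in [1, 2, 10], and [1] identifies the span of the commutators of large depth.

Ball, Marsden and Slemrod [6] found a general obstruction to exact controllability of bilinear systems in infinite dimensions. The work closest to our question is that of Beauchard, Coron and Rouchon [7] on Bloch equations. They show that profiles reached from the pole are entire in the Larmor frequency. They also show that, when the frequency ranges over $\mathbb R$, small inputs reach a submanifold of infinite codimension.

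Exact synthesis is available for Bloch equations through inverse scattering [8], and for $J$-contractive matrix functions through Potapov's multiplicative integrals [9]. Both rely on a Hermitian structure that (1) lacks. We know of no earlier description of the reachable set of (1).

Our proof borrows three classical tools. These are the recovery of a plane curve from its complex moments [11], Hörmander's corona theorem [14], and the row reduction arguments of Bass and Suslin [12, 13].

*Organization of the paper.* Section 2 fixes notation and Section 3 states the results. Section 4 constructs inputs that generate prescribed rank-one transformations exactly. Section 5 uses them to prove the two theorems. Two analytic lemmas are proved in the Appendix.

## 2. Definitions and notations

*1. Vectors and digraphs.* We write $e_i$ for the standard basis vectors and $\mathbf 1$ for their sum. The letter $C$ denotes positive constants that may change from line to line. Let $d(i,j)$ be the length of a shortest path from $v_i$ to $v_j$, with $d(i,i)=0$, and let $D:=\max_{i,j}d(i,j)$.

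For each $i$, fix a tree of shortest paths from $v_i$. A pair $\{j,l\}$ is an **$i$-link** if $v_j,v_l$ are distinct out-neighbors of $v_i$, or if $v_jv_l$ is a tree edge with $j\ne i$. For every $k$, the set $\{j\mid 1\le d(i,j)\le k\}$ is connected by the $i$-links that it contains.

*2. Lie algebra.* Let $\mathbb A$ be the space of real $N\times N$ matrices with zero row sums, and let $\mathbb A^*$ be its traceless part. For distinct $i,j,k$, put

$$A_{ij}:=e_i(e_j-e_i)^\top,\qquad S_{ijk}:=A_{ij}-A_{ik}=e_i(e_j-e_k)^\top .$$

A matrix $I+fS_{ijk}$ is a **shear**. It moves agent $i$ by $f\cdot(x_j-x_k)$ and fixes the other agents. Define

$$\mathbb B_1:=\operatorname{Span}\{A_{ij}\mid v_iv_j\in E\},\qquad \mathbb B_{k+1}:=[\mathbb B_1,\mathbb B_k].$$

*3. Algebra of functions.* Let $\mathcal P(k)$ be the set of monomials of degree $k$ in $z=(z_1,\dots,z_r)$. Let $\mathcal E_r$ be the ring of entire functions on $\mathbb C^r$ that are real on $\mathbb R^r$ and of **exponential type**, meaning $|f(z)|\le Ce^{C\|z\|}$ for some $C$. Put $\mathcal E:=\mathcal E_1$. Let $\mathcal E(\tau)\subset\mathcal E$ be the Banach space with norm $\sup|f(z)|e^{-\tau|z|}$.

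The **parameter curve** $\mathcal C\subseteq\mathbb C^r$ is the Zariski closure of $\rho(\Sigma)$. Its ideal is generated by real polynomials. It is irreducible because $\rho$ is analytic and $\Sigma$ is connected. Hence an entire function that vanishes on $\rho(\Sigma)$ vanishes on $\mathcal C$. We therefore regard the elements of

$$R:=\{f\circ\rho\mid f\in\mathcal E_r\}$$

as functions on $\Sigma$ and also as functions on $\mathcal C$.

Let $\mathfrak m\subseteq R$ be the ideal generated by $z_1,\dots,z_r$. If $0\notin\mathcal C$, then $\mathfrak m=R$. By the integral form of the remainder, each $f\in\mathcal E_r$ agrees modulo $\mathfrak m^{k+1}$ with its Taylor polynomial of degree $k$.

A vector over $R$ is **unimodular** if its entries generate $R$. The Appendix derives the following from results of Hörmander.

**Lemma 1.** *A vector $(f_1,\dots,f_k)$ over $R$ is unimodular if and only if $\sum_j|f_j(z)|\ge C^{-1}e^{-C\|z\|}$ on $\mathcal C$ for some $C$.*

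*4. Control system.* A configuration is an $N\times n$ matrix $X$ with rows $x_i^\top$. The solution of (1) is $X_\sigma(t)=\Phi_u(t,\rho(\sigma))X_\sigma(0)$, where

$$\dot\Phi_u=\sum_{v_iv_j\in E}\sum_{s=1}^r u_{ij,s}(t)\,z_sA_{ij}\,\Phi_u,\qquad \Phi_u(0,z)=I.\tag{2}$$

By the Peano–Baker series, $\Phi_u(t,\cdot)$ has entries in $\mathcal E_r$. We say that $u$ **generates** the matrix $\Phi_u(T,\cdot)$ over $R$.

Inputs can be concatenated and reversed. So the generated matrices form a group $\Gamma\subset GL_N(R)$, and each of them fixes $\mathbf 1$. Reparameterizing time shows that $\Gamma$ does not depend on $T$ and that bounded inputs generate all of it. In the proofs we take $T=1$.

Let $\Gamma_1\subset GL_N(\mathcal E)$ be the corresponding group for $\dot\Phi=zU(t)\Phi$, with $z\in\mathbb C$ and $U(t)\in\mathbb B_1$. Substituting a real linear form in $z_1,\dots,z_r$ for $z$ maps $\Gamma_1$ into $\Gamma$.

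## 3. Reachability of formation systems

### 3.1 Approximate reachability

For a configuration $X$, let $Y(X)$ be the $(N-1)\times n$ matrix with rows $(x_i-x_N)^\top$. The configuration is **nondegenerate** if $Y(X)$ has rank $n$. The set $Q$ of such configurations is homotopy equivalent to the Stiefel manifold of $n$-frames in $\mathbb R^{N-1}$.

Suppose that $G$ is strongly connected, that $N\ge n+2$, and that $\{\rho_s\}$ separates points and contains an everywhere nonzero function. Chen [1, Theorem 3.1] proved that (1) can then follow any smooth path of $Q$-valued profiles within any tolerance. We will use one fact from that proof.

**Lemma 2** ([1, Proposition 5.2]). *If $N\ge n+2$ and $X\in Q$, then $\{AX\mid A\in\mathbb A^*\}=\mathbb R^{N\times n}$.*

### 3.2 Exact reachability

A profile $X^1$ is **reachable** from $X^0$ if $X^1=\Phi X^0$ for some $\Phi\in\Gamma$.

**Definition 1.** A profile $X$ is **strongly nondegenerate** if its entries lie in $R$ and, for some $C$,

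$$\sum_{i_0<\dots<i_n}\bigl|\det[x_{i_1}-x_{i_0},\dots,x_{i_n}-x_{i_0}](z)\bigr|\ \ge\ C^{-1}e^{-C\|z\|},\qquad\forall z\in\mathcal C.$$

Up to sign, these determinants are the maximal minors of $[\mathbf 1,X]$. By Lemma 1, Cramer's rule and the Cauchy–Binet formula, the inequality holds if and only if $[\mathbf 1,X]$ has a left inverse over $R$. Equivalently, $Y(X)$ has one.

**Theorem 3.1.** *Assume (A1)–(A3), and let $X^0$ be strongly nondegenerate. A profile $X^1$ is reachable from $X^0$ if and only if both of the following hold:*

1. *$X^1$ is strongly nondegenerate.*
2. *There is a matrix $L=\sum_{k=1}^D\sum_{\mathrm p\in\mathcal P(k)}\mathrm p\,A_{\mathrm p}$, with $A_{\mathrm p}\in\mathbb B_k$ for $\mathrm p\in\mathcal P(k)$, such that*
$$X^1\equiv\sum_{j=0}^{D}\frac{L^j}{j!}\,X^0\pmod{\mathfrak m^{D+1}}.$$

*If $0\notin\mathcal C$, then item 2 is void, and all digraphs satisfying (A2) give the same reachable set.*

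The spaces $\mathbb B_k$ are given explicitly in Proposition 4.2.

**Example 1.** Assume (A2) and (A3), let $\Sigma=[1,2]$, and let $X^0\in Q$ be constant.

First take $\rho=(1,\sigma)$, so that $R=\mathcal E$ and $0\notin\mathcal C$. An entire function of exponential type without zeros is the exponential of an affine function. Theorem 3.1 thus gives:

- A translation by $b(\sigma)$ is reachable if and only if $b$ has entries in $\mathcal E$.
- A dilation by $f(\sigma)$ is reachable if and only if $f=ce^{a\sigma}$ with $a,c$ real and $c\ne0$.
- For $n=2$, a rotation through a continuous angle $\theta(\sigma)$ is reachable if and only if $\theta$ is affine.

Now take the single function $\rho=\sigma$. Then $0\in\mathcal C$, although $\rho$ has no zero on $\Sigma$. For $1\le k\le D$, item 2 forces the $k$th Taylor coefficient of $x^1_i$ at $0$ to lie in $\operatorname{Span}\{x_j^0-x_i^0\mid d(i,j)\le k\}$. So distances in $G$ constrain exact reachability, while they play no role in approximate reachability.

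The next result says that the route to a reachable target may be prescribed.

**Theorem 3.2.** *Assume (A1)–(A3). Suppose that $\Sigma$ is an interval, and that $\{\rho_s\}$ separates points and contains an everywhere nonzero function. Let $\hat X:[0,T]\times\Sigma\to Q$ be a continuous path from a strongly nondegenerate profile $X^0$ to a profile $X^1$ satisfying items 1 and 2. Then, for every $\epsilon>0$, there is an input for which the solution of (1) from $X^0$ satisfies*

$$\|X_\sigma(t)-\hat X_\sigma(t)\|<\epsilon\quad\text{and}\quad X_\sigma(T)=X^1_\sigma,\qquad\forall(t,\sigma)\in[0,T]\times\Sigma.$$

**Proposition 3.3.** *Let $N=n+2$, $\Sigma=[0,1]$ and $\rho=(1,\cos\sigma,\sin\sigma)$. There are a constant profile $X^0\in Q$ and a profile $X^1$ satisfying items 1 and 2 such that $X^1$ is not reachable from $X^0$ for any strongly connected $G$.*

*Proof.* Define $X^1$ by $x_i=e_i$ for $i<n$, $x_n=\cos\sigma\,e_n$, $x_{n+1}=\sin\sigma\,e_n$, and $x_N=0$. Let $X^0$ be its value at $\sigma=0$. Both profiles satisfy $Y^\top Y=I$, and $0\notin\mathcal C$. So items 1 and 2 hold.

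Suppose that an input steers $X^0$ to $X^1$. By analyticity, it does so for all $\sigma\in\mathbb R/2\pi\mathbb Z$. The trajectory is then a homotopy in $Q$ from a constant loop to the loop $X^1$. But $Q$ is homotopy equivalent to $SO(n+1)$, and $X^1$ corresponds to one full turn in a coordinate plane. That loop is not contractible. ∎

**Remark 1.** A strongly connected digraph with at least three vertices contains either a cycle of length at least three or two $2$-cycles sharing a vertex. Suppose that $G$ is strongly connected, $N\ge4$, and (A2) fails. Then $G$ has an $N$-cycle. Any further edge closes a shorter cycle, so it must reverse an edge of the $N$-cycle. No two reversed edges can share a vertex. This gives the exceptions listed in Section 1.

*Sketch of proof.* Necessity in Theorem 3.1 follows from (2). Sufficiency has two components.

- *Exact shears.* Some agents oscillate among themselves, while one more agent follows one of them with a varying gain. If the two integrated gains trace a closed plane curve, then only the follower ends up displaced. Its displacement involves the generating function of the complex moments of the curve. Choosing the curve yields every shear with coefficient in a fixed power of $\mathfrak m$.
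- *Row reduction over $R$.* We show that a unimodular vector with at least three entries can be shortened. Under (A3), this allows us to reduce $Y(X)$ one column at a time.

## 4. Stochastic Lie algebra and realizable transvections

**Definition 2.** Let $B$ be a matrix over $R$ with $B^2=0$. Let $\nu(B)\in[0,\infty]$ be the infimum of the numbers $\eta$ with the following property: for all real $s$ close enough to $0$, the matrix $I+sB$ is generated by an input with $\|\Phi_u(t,\rho(\sigma))-I\|\le\eta$ for all $(t,\sigma)$. We call $B$ **realizable** if $\nu(B)=0$.

Suppose that $B$ is realizable. Since $I+B=(I+B/m)^m$ for every $m$, we have $I+B\in\Gamma$. Moreover, the path $I+tB$ can be followed within any tolerance and with the exact endpoint.

A **direction** is a matrix $aw^\top$, where $a,w\in R^N$, $w$ is unimodular, and $w^\top a=w^\top\mathbf 1=0$. Each $S_{ijk}$ is a direction. Conjugation by a matrix in $GL_N(R)$ that fixes $\mathbf 1$ sends directions to directions. For a direction $B$, we call $I+fB$ a **transvection**. The main result of the section is the following.

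**Theorem 4.1.** *Assume (A1) and (A2). There is an integer $K$ such that $fB$ is realizable for every direction $B$ and every $f\in\mathfrak m^{2K}$.*

We will often use the identity

$$(I+B)(I+B')(I-B)(I-B')=I+BB'\qquad\text{if } B^2=B'^2=B'B=0.\tag{3}$$

For square-zero $B$ and $B'$, concatenation of inputs gives

$$\begin{aligned}\nu(B+B')&\le\max\{\nu(B),\nu(B')\}&&\text{if }BB'=B'B=0,\\ \nu(BB')&\le\max\{\nu(B),\nu(B')\}&&\text{if }B'B=0.\end{aligned}\tag{4}$$

For the first inequality, write $I+s(B+B')=(I+sB)(I+sB')$. For the second, apply (3) to $\pm\sqrt{|s|}B$ and $\sqrt{|s|}B'$. In both cases, all partial products tend to $I$ uniformly on $\Sigma$ as $s\to0$.

### 4.1 Commutators of a given depth

Let $G_k$ be the digraph with vertex set $V$ whose edges are the edges of $G$ lying on a cycle of length at most $k$.

**Proposition 4.2.** *Let $G$ be strongly connected and $k\ge2$. Then $\mathbb B_k$ consists of the matrices $(a_{ij})\in\mathbb A$ such that $a_{ij}=0$ whenever $d(i,j)>k$, and $\sum_{v_i\in V'}a_{ii}=0$ for every connected component $V'$ of $G_k$. In particular, $\mathbb B_k=\mathbb A^*$ for $k>D$.*

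*Proof.* A product of $k$ matrices in $\mathbb B_1$ has zero $ij$th entry if $d(i,j)>k$. Let $\Pi$ be the diagonal projection onto a component $V'$. For an edge $v_iv_j$ and $B=(b_{ij})\in\mathbb B_{k-1}$,

$$\operatorname{tr}(\Pi[A_{ij},B])=(\Pi_{ii}-\Pi_{jj})\,b_{ji}.$$

If $b_{ji}\ne0$, then $v_iv_j$ belongs to $G_k$, so $\Pi_{ii}=\Pi_{jj}$. This proves one inclusion.

For the other, let $j,j',l\ne i$. Whenever the terms are defined,

$$[A_{ij},A_{il}]=S_{ijl},\quad [A_{ij},A_{jl}]=S_{ilj},\quad [A_{jl},S_{ijj'}]=-S_{ilj},\quad [A_{ij'},S_{ijl}]=-S_{ijl}.$$

By induction along the tree, $S_{ijl}\in\mathbb B_k$ for every $i$-link $\{j,l\}$ within distance $k$ of $v_i$. These matrices span the elements of the claimed space that have zero diagonal.

It remains to obtain the diagonal $e_i-e_j$ for each edge $v_iv_j$ of $G_k$. If $v_jv_i\in E$, then $[A_{ij},A_{ji}]=A_{ji}-A_{ij}$. This matrix is fixed by $[A_{ij},\cdot]$, so it lies in $\mathbb B_k$. Otherwise $2\le d(j,i)\le k-1$. Let $v_l$ precede $v_i$ on a shortest path from $v_j$. Then $S_{jil}\in\mathbb B_{k-1}$, and $[A_{ij},S_{jil}]=A_{ji}-A_{il}$ has the required diagonal.

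Finally, $G_k=G$ for $k>D$. ∎

**Lemma 3.** *Modulo terms of degree greater than $k$ in $z$, the matrices $\Phi_u(1,z)$ are exactly the matrices $\exp L$ with $L\in\mathfrak n_k:=\bigoplus_{j=1}^k\operatorname{Span}\mathcal P(j)\otimes\mathbb B_j$.*

*Proof.* The truncation of (2) is a driftless right-invariant system on a finite-dimensional unipotent group. The matrices $z_sA_{ij}$ generate the Lie algebra $\mathfrak n_k$. By the Rashevsky–Chow theorem, the reachable set is the corresponding connected subgroup. Since $\mathfrak n_k$ is nilpotent, this subgroup is $\exp\mathfrak n_k$. ∎

### 4.2 Shears with entire coefficients

In this subsection, $z$ is a scalar and (A2) holds, so $N\ge4$. Define additive groups

$$H_{ijk}:=\{f\in\mathcal E\mid I+fS_{ijk}\in\Gamma_1\},\qquad H:=\bigcap_{i,j,k}H_{ijk}.$$

**Proposition 4.3.** *There is an integer $K$ such that $z^K\mathcal E\subseteq H$.*

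We need three lemmas. For real $\xi$, put $h_\xi:=z(1-e^{-\xi z})^N$.

**Lemma 4.** *We have $c\,h_\xi\in H$ for all real $c$ and $\xi$.*

*Proof.* Put $g:=1-e^{-\xi z}$. Since $A_{ij}^2=-A_{ij}$, we have $e^{\xi zA_{ij}}=I+gA_{ij}$. Fix $i$, and consider the additive group

$$W:=\{w\in\mathcal E^N\mid w_i=0,\ I+e_iw^\top\in\Gamma_1\}.$$

For an edge $v_iv_j$, conjugation by $e^{\xi zA_{ij}}$ multiplies $w$ by $e^{-\xi z}$. Hence $gW\subseteq W$. For an edge $v_jv_l$ with $j,l\neq i$, conjugation by $e^{-\xi zA_{jl}}$ adds $gw_j(e_l-e_j)$ to $w$. Hence

$$w\in W\ \Longrightarrow\ gw_j(e_l-e_j)\in W.\tag{5}$$

If $v_j,v_l$ are distinct out-neighbors of $v_i$, then $S_{ilj}\in\mathbb B_1$, so $cz(e_l-e_j)\in W$.

Next let $v_iv_jv_l$ be a path with $l\ne i$, and put $A:=A_{ij}+A_{jl}$. Then $A$ commutes with $S_{ilj}$, and $e^{\xi zA_{ij}}Ae^{-\xi zA_{ij}}=A+gS_{ilj}$. Therefore

$$e^{\xi zA_{ij}}e^{czA}e^{-\xi zA_{ij}}e^{-czA}=I+czg\,S_{ilj}.$$

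Applying (5) along the tree gives $czg^{d(i,j)}(e_l-e_j)\in W$ for each tree edge $v_jv_l$ with $j\ne i$. Since $gW\subseteq W$, we get $ch_\xi(e_l-e_j)\in W$ for every $i$-link. Summing along links gives the same for all $j,l\ne i$. ∎

**Lemma 5.** *There is an integer $q$ such that $h^qH_{ijk}\subseteq H$ for all $h\in H$ and all distinct $i,j,k$.*

*Proof.* We have $H_{ijk}=H_{ikj}$. For four distinct indices, (3) gives $H_{ilk}H_{ljk}\subseteq H_{ijk}$. So multiplying by $h$ allows us to replace any one index by an unused index. These replacements define a graph on the pairs $(i,\{j,k\})$. Since $N\ge4$, this graph is connected and contains a triangle. Hence, for some $q$, any two of its vertices are joined by a walk of length exactly $q$. ∎

The third lemma is a form of the classical local solvability of the complex moment problem (compare [11]). It is proved in the Appendix.

**Lemma 6.** *For every $f\in z\mathcal E$, there is a closed piecewise $C^1$ curve $\gamma$ in $\mathbb C$, based at $0$, such that*

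$$\oint_\gamma\bar\zeta\,e^{z\zeta}\,d\zeta=2\pi\mathrm i\,f(z),\qquad\forall z\in\mathbb C.$$

*Proof of Proposition 4.3.* We first choose the oscillating agents. By (A2) and Remark 1, a proper subset $V'\subset V$ carries a cycle of length $m\ge3$ or a bidirectional path $v_av_bv_c$.

In the first case, let $M$ be the sum of the matrices $A_{jl}$ over the edges of the cycle. Let $p$ have successive entries $1,\omega,\dots,\omega^{m-1}$ along the cycle, where $\omega=e^{2\pi\mathrm i/m}$, and put $\lambda:=\omega-1$. In the second case, put

$$M:=A_{ab}-A_{ba}+A_{bc}-A_{cb},\qquad(p_a,p_b,p_c):=(1-\mathrm i,\,2,\,1+\mathrm i),\qquad\lambda:=\mathrm i.$$

Extend $p$ by zero. In both cases $M\in\mathbb B_1$, $Mp=\lambda p$ with $\lambda\notin\mathbb R$, and $p$ has no zero entry on $V'$.

By strong connectivity, there is an edge $v_iv_j$ with $v_i\notin V'$ and $v_j\in V'$. The $i$th row and column of $M$ vanish. Rescale $p$ so that $-\pi\lambda p_j=\operatorname{Im}\lambda$.

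Let $f\in z\mathcal E$, and take $\gamma$ from Lemma 6. Write $\gamma(t)=\alpha(t)+\lambda\theta(t)$, where $\alpha,\theta$ are real and vanish at $t=0$ and $t=1$. Apply the input

$$U=\dot\alpha A_{ij}+\dot\theta M.$$

The agents other than $i$ evolve by $e^{z\theta(t)M}$, so they return to their initial positions. Agent $i$ satisfies $\frac{d}{dt}(e^{z\alpha}x_i)=z\dot\alpha e^{z\alpha}x_j$. Thus $U$ generates $I+e_iw^\top$, where

$$w^\top=z\int_0^1e^{z\alpha}\,e_j^\top e^{z\theta M}\,\dot\alpha\,dt,\qquad w_i=0 .$$

On the curve, $\alpha=(\lambda\bar\zeta-\bar\lambda\zeta)/(\lambda-\bar\lambda)$. Since $\oint_\gamma e^{z\zeta}d\zeta=0$, integration by parts gives

$$w^\top p=zp_j\oint_\gamma e^{z\zeta}d\alpha=-\frac{\lambda p_jz^2}{\lambda-\bar\lambda}\oint_\gamma\bar\zeta e^{z\zeta}d\zeta=z^2f .$$

Both $w$ and $f$ are real on the real axis. Therefore

$$\sum_{k\ne i}(\operatorname{Re}p_k)\,w_k=z^2f.\tag{6}$$

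For $k\ne i$, choose distinct $l,l'\notin\{i,k\}$. Apply (3) with $B=e_iw^\top$ and $B'=ch_\xi S_{kll'}$, using Lemma 4. This gives $ch_\xi w_k\in H_{ill'}$ for every real $c$. By Lemma 5 and (6), $h_\xi^{q+1}z^2f\in H$.

Put $s_\xi:=(1-e^{-\xi z})/z$ and $K:=3+(N+1)(q+1)$. We have shown that

$$z^Ks_\xi^{N(q+1)}\mathcal E\subseteq H,\qquad\forall\xi\in\mathbb R.\tag{7}$$

Now $|1-e^{-z}|\ge C^{-1}\min\{1,\operatorname{dist}(z,2\pi\mathrm i\mathbb Z)\}$. Also, $|a\sqrt2-b|\ge C^{-1}/|a|$ for integers $a\ne0$ and $b$. It follows that

$$|s_1(z)|+|s_{\sqrt2}(z)|\ge C^{-1}(1+|z|)^{-2}.$$

By Lemma 1 with $\mathcal C=\mathbb C$, the functions $s_1$ and $s_{\sqrt2}$ generate $\mathcal E$, and hence so do their powers. Adding the two corresponding inclusions (7) completes the proof. ∎

### 4.3 Proof of Theorem 4.1

We first reduce $R$ to functions of one variable with small type.

**Lemma 7.** *There is a real linear form $\ell$ such that, for every $\tau>0$, each element of $R$ is a finite sum of terms $\mathrm p\,g_1(\ell)\cdots g_m(\ell)$, with $\mathrm p$ a monomial and $g_j\in\mathcal E(\tau)$.*

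*Proof.* The top-degree forms of the polynomials vanishing on $\mathcal C$ cut out finitely many lines through the origin, namely the points of $\mathcal C$ at infinity. Choose a real $\ell$ that vanishes on none of these lines. By the Nullstellensatz, there is a $k_0\ge1$ such that every monomial of degree $k_0$ equals $\ell F+F'$ on $\mathcal C$, with $F,F'$ real polynomials of degree less than $k_0$.

Let $b$ be the vector of monomials of degree less than $k_0$. On $\mathcal C$ we then have $z_sb=(M_s+\ell M_s')b$, with constant real matrices $M_s,M_s'$. Iterating, for $\mathrm p\in\mathcal P(k)$ we get $\mathrm p\,b=M_{\mathrm p}(\ell)b$, where $M_{\mathrm p}$ is a matrix polynomial with $\|M_{\mathrm p}(t)\|\le C^k(1+|t|)^k$.

Let $f=\sum f_{\mathrm p}\mathrm p\in\mathcal E_r$. Cauchy's estimates give $\sum_{\mathrm p\in\mathcal P(k)}|f_{\mathrm p}|\le C^{k+1}/k!$. So $M_f:=\sum f_{\mathrm p}M_{\mathrm p}$ has entries in $\mathcal E$, and $fb=M_f(\ell)b$ on $\mathcal C$. One entry of $b$ is $1$. Hence $f$ is a finite sum of terms $\mathrm p\,g(\ell)$ with $g\in\mathcal E$.

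It remains to split $g$. On a large circle,

$$g(z)=\frac1{2\pi\mathrm i}\oint e^{z\zeta}\sum_{k\ge0}g^{(k)}(0)\zeta^{-k-1}\,d\zeta .$$

Cut the circle into arcs of diameter at most $\tau$, and pick a point $\zeta_j$ on each. This gives $g=\sum_j(e^{z\zeta_j/m})^m\tilde g_j$, where every factor is entire and $O(e^{\tau|z|})$ once $m$ is large. Write each factor as $g'+\mathrm ig''$ with $g',g''\in\mathcal E(\tau)$, expand, and keep the real terms. ∎

**Lemma 8.** *With $K$ as in Proposition 4.3, $fS_{ijk}$ is realizable for every $f\in\mathfrak m^K$.*

*Proof.* Fix $S=S_{ijk}$. Let $F_m$ be the set of $g\in\mathcal E(1)$ for which $I+z^KgS$ is generated by some $U$ with $\|U\|_{L^\infty}\le m$. Each $F_m$ is closed. Indeed, such inputs form a weak-$*$ sequentially compact set, and the Peano–Baker series passes to weak-$*$ limits term by term.

The sets $F_m$ cover $\mathcal E(1)$ by Proposition 4.3. By Baire's theorem, one of them contains a ball. Taking differences, we find a constant $C_0$ with the following property: for each $g\in\mathcal E(1)$ and all small $s$, the shear $I+sz^KgS$ is generated with $\|U\|_{L^1}\le C_0$.

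Let $\ell$ be any real linear form and let $g\in\mathcal E(\tau)$. Apply this property to $\tau^{-K}g(z/\tau)$, and substitute $\tau\ell$ for $z$. We obtain

$$\nu\bigl(\ell^Kg(\ell)S\bigr)\le\exp\bigl(C_0\tau\max_\Sigma|\ell\circ\rho|\bigr)-1.\tag{8}$$

Fix $\eta>0$, and let $\mathcal H$ be the set of $f\in R$ with $\nu(fS_{ijk})\le\eta$ for all $i,j,k$. By (4) and $S_{ilk}S_{ljk}=S_{ijk}$, the set $\mathcal H$ is closed under sums and products. By (8), for each $\ell$ there is a $\tau>0$ such that $\mathcal H$ contains $\ell^Kg(\ell)$ for all $g\in\mathcal E(\tau)$.

In particular, $\mathcal H$ contains $c\ell^k$ for all real $c$ and all $k\ge K$. The $k$th powers of linear forms span the forms of degree $k$. So $\mathcal H$ contains every real polynomial with no terms of degree less than $K$.

By Lemma 7, an element of $\mathfrak m^K$ is a sum of terms $\mathrm p\,g_1(\ell)\cdots g_m(\ell)$ with $\deg\mathrm p\ge K$ and $g_j\in\mathcal E(\tau)$. Write each $g_j$ as a polynomial plus $z^Kg_j'$, with $g_j'\in\mathcal E(\tau)$, and expand. Every resulting term is a product of elements of $\mathcal H$. Thus $\mathfrak m^K\subseteq\mathcal H$ for every $\eta>0$. ∎

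The last step adapts the factorization in Suslin's normality theorem [13].

*Proof of Theorem 4.1.* Let $B=aw^\top$ be a direction. Put $\delta_j:=e_j-e_N$, so that $w=\sum_{j<N}w_j\delta_j$. Choose $c_j\in R$ with $\sum_{j<N}c_jw_j=1$. Then

$$a=a_N\mathbf 1+\sum_{i,j<N}(a_i-a_N)c_j\,(w_je_i-w_ie_j).$$

By (4), we may assume that $a$ is $\mathbf 1$ or $w_je_i-w_ie_j$ with $i\ne j$, and that $f=f'f''$ with $f',f''\in\mathfrak m^K$. In each sum of matrices below, all pairwise products vanish, so (4) applies.

Let $a=w_je_i-w_ie_j$, and put $w':=w_i\delta_i+w_j\delta_j$. For $l\notin\{i,j,N\}$ and $g\in\mathfrak m^K$, Lemma 8 shows that

$$g\,a\delta_l^\top=gw_jS_{ilN}-gw_iS_{jlN}\quad\text{and}\quad g\,e_lw'^\top=gw_iS_{liN}+gw_jS_{ljN}$$

are realizable. Such an $l$ exists because $N\ge4$. Since $w'^\top a=0$, the product $(f'a\delta_l^\top)(f''e_lw'^\top)=faw'^\top$ is realizable. Hence so is

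$$faw^\top=faw'^\top+\sum_{l\notin\{i,j,N\}}fw_l\,a\delta_l^\top.$$

For $a=\mathbf 1$, it suffices to treat $w=\delta_j$. Choose distinct $k,l\notin\{j,N\}$. Then

$$f\mathbf 1\delta_j^\top=\sum_{i\ne j,N}fS_{ijN}+\bigl(f'(S_{jkl}+S_{Nkl})\bigr)\bigl(f''S_{kjN}\bigr).$$

This is realizable by Lemma 8 and (4), because $S_{kjN}(S_{jkl}+S_{Nkl})=0$. ∎

## 5. Analysis of ensemble formation system

Throughout the section, (A1)–(A3) hold and $J:=\mathfrak m^{2K}$. Let $\Gamma'$ be the group generated by the transvections $I+fB$ with $f\in J$. Its elements are congruent to $I$ modulo $J$, and $\Gamma'\subseteq\Gamma$ by Theorem 4.1.

### 5.1 Shortening of unimodular vectors

The next result implies that $R$ has Bass stable rank at most two. Its proof must preserve an exponential lower bound along the whole curve.

**Proposition 5.1.** *Let $k\ge3$, and let $(f_1,\dots,f_k)$ be unimodular. Then, for almost every $c\in[0,1]^2$, the following vector with $k-1$ entries is unimodular:*

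$$F_c:=(f_1+c_1f_k,\ f_2+c_2f_k,\ f_3,\dots,f_{k-1}).$$

*Proof.* Fix a large $\kappa$. For an integer $m\ge1$, put $\delta:=e^{-\kappa m}$. Let $Z_m$ be the set of $c\in[0,1]^2$ for which $\|F_c(z)\|\le\delta^2$ at some $z\in\mathcal C$ with $\|z\|\le m$. We will show that

$$\operatorname{area}(Z_m)\le e^{Cm}\delta.\tag{9}$$

Here and below, $C$ is independent of $m$ and $\kappa$.

This suffices. For $\kappa>C$, the areas are summable. So almost every $c$ lies outside $Z_m$ for all $m$ beyond some $m_0$. For such $c$, we have $\|F_c(z)\|\ge e^{-2\kappa(m_0+1+\|z\|)}$ on $\mathcal C$, and Lemma 1 applies.

Let $c\in Z_m$, with $z$ as in the definition. By Lemma 1, $\sum_j|f_j(z)|\ge e^{-Cm}$. For large $\kappa$, this forces

$$\|z\|\le m,\qquad|f_k(z)|\ge e^{-Cm}.\tag{10}$$

Consequently $\|c-\varphi(z)\|\le e^{Cm}\delta^2$, where $\varphi:=-(f_1,f_2)/f_k$.

The normalization of the projective closure of $\mathcal C$ is a compact Riemann surface. So $\mathcal C$ is covered by the finite values on $\{|s|\le1\}$ of finitely many maps $\chi$ into $\mathcal C$, each meromorphic on $\{|s|<2\}$ with a pole at most at $0$. Near such a pole, $\|\chi(s)\|$ is comparable to a negative integer power of $|s|$. Hence, if $|s|\le1$ and $\|\chi(s)\|\le m$, then $\|\chi\|\le Cm$ on the disc of radius $1/(Cm)$ about $s$.

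Fix $\chi$, and let $\Omega$ be the set of $s$ in the closed unit disc for which $\chi(s)$ satisfies (10). By Cauchy's estimates, $\varphi\circ\chi$ is holomorphic on a disc of radius $e^{-Cm}$ about each point of $\Omega$, with first and second derivatives bounded by $e^{Cm}$. For large $\kappa$, this radius exceeds $\delta$.

A maximal $\delta$-separated subset of $\Omega$ has at most $C\delta^{-2}$ points. Let $s_0$ be one of them, and let $b_0,b_1\in\mathbb C^2$ be the value and the derivative of $\varphi\circ\chi$ at $s_0$. If $c\in Z_m$ arises from a point $\chi(s)$ with $|s-s_0|\le\delta$, then

$$\|c-b_0-(s-s_0)b_1\|\le e^{Cm}\delta^2 .$$

Choose a unit vector $\mu\in\mathbb C^2$ with $\mu^\top b_1=0$. Then

$$\|c-b_0\|\le e^{Cm}\delta,\qquad|\mu^\top(c-b_0)|\le e^{Cm}\delta^2 .$$

One of $\operatorname{Re}\mu$ and $\operatorname{Im}\mu$ has norm at least $1/\sqrt2$. So the real vector $c$ lies in a fixed strip of width $e^{Cm}\delta^2$ and in a fixed disc of radius $e^{Cm}\delta$. Their intersection has area at most $e^{Cm}\delta^3$. Summing over $s_0$ and $\chi$ gives (9). ∎

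### 5.2 Proof of Theorem 3.1

We now apply Bass's reduction [12] to the matrix of relative positions.

**Proposition 5.2.** *If $X$ and $X'$ are strongly nondegenerate and $X\equiv X'\pmod J$, then $X'=\Phi X$ for some $\Phi\in\Gamma'$.*

*Proof.* Put $m:=N-1$, and let $GL_m(R)$ act on $Y(X)$ while fixing $x_N$. This embeds $GL_m(R)$ in the group of $N\times N$ matrices that fix $\mathbf 1$. Adding $f$ times row $j$ to row $i$ becomes the shear $I+fS_{ijN}$.

For an ideal $\mathfrak a$, let $\Delta(\mathfrak a)$ be the normal subgroup of $GL_m(R)$ generated by these row operations with $f\in\mathfrak a$. Its elements are congruent to $I$ modulo $\mathfrak a$. Conjugation preserves directions, so $\Delta(J)\subseteq\Gamma'$.

Put $Y_*:=[e_1,\dots,e_n]\in\mathbb R^{m\times n}$. We claim that if $Y$ is left invertible and $Y\equiv Y_*\pmod{\mathfrak a}$, then some element of $\Delta(\mathfrak a)$ sends $Y$ to $Y_*$.

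Suppose that the first $l-1$ columns are already $e_1,\dots,e_{l-1}$, and let $a$ be column $l$. By left invertibility, $(a_l,\dots,a_m)$ is unimodular. It has at least $m-n+1\ge3$ entries, by (A3). Proceed in three steps:

1. Apply Proposition 5.1 to the unimodular vector $(a_l,\dots,a_{m-1},a_m^2)$. Add $c_1a_m$ and $c_2a_m$ times row $m$ to rows $l$ and $l+1$, respectively. These coefficients lie in $\mathfrak a$. Now $(a_l,\dots,a_{m-1})$ is unimodular.
2. Since $a_l-1-a_m\in\mathfrak a$, we can add $\mathfrak a$-multiples of rows $l,\dots,m-1$ to row $m$ so that $a_m=a_l-1$.
3. Let $g$ subtract row $m$ from row $l$. Then $ga$ has $l$th entry $1$, and its other entries lie in $\mathfrak a$. Let $h$ clear those entries using row $l$. Apply $g^{-1}hg\in\Delta(\mathfrak a)$, which sends $a$ to $e_l$.

Only multiples of rows with index at least $l$ were added, so the earlier columns are unchanged. The claim follows by induction.

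The claim with $\mathfrak a=R$ gives $g\in GL_m(R)$ with $gY(X')=Y_*$. The claim with $\mathfrak a=J$ then gives $h\in\Delta(J)$ with $hgY(X)=Y_*$. So $g^{-1}hg\in\Gamma'$ sends $Y(X)$ to $Y(X')$.

It remains to translate all agents by $x_N'-x_N\in J^n$. By left invertibility, $(x'_N-x_N)^\top=b^\top Y(X')$ for some $b\in J^m$. The translation is performed by $\prod_j(I+b_j\mathbf 1\delta_j^\top)\in\Gamma'$. ∎

*Proof of Theorem 3.1.* Suppose that $X^1=\Phi X^0$ with $\Phi\in\Gamma$. Then $[\mathbf 1,X^1]=\Phi[\mathbf 1,X^0]$ is left invertible over $R$, which is item 1. Item 2 follows from Lemma 3 with $k=D$.

Conversely, assume both items. By Proposition 5.2, it suffices to find $\Phi\in\Gamma$ with

$$\Phi X^0\equiv X^1\pmod J.\tag{11}$$

If $0\notin\mathcal C$, take $\Phi=I$. Suppose that $0\in\mathcal C$. We show by induction on $k\ge D+1$ that some reachable profile $X$ satisfies $X\equiv X^1\pmod{\mathfrak m^k}$. The case $k=D+1$ follows from item 2 and Lemma 3.

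Given such an $X$, there are constant real matrices $Z_{\mathrm p}$ with

$$X^1-X\equiv\sum_{\mathrm p\in\mathcal P(k)}\mathrm p\,Z_{\mathrm p}\pmod{\mathfrak m^{k+1}}.$$

The value $\bar X$ of $X$ at $z=0$ is real, and it lies in $Q$ because $X$ is strongly nondegenerate. By Lemma 2 and Proposition 4.2, $Z_{\mathrm p}=A_{\mathrm p}\bar X$ with $A_{\mathrm p}\in\mathbb A^*=\mathbb B_k$. Lemma 3 gives $\Psi\in\Gamma$ with $\Psi\equiv I+\sum\mathrm pA_{\mathrm p}$ modulo $\mathfrak m^{k+1}$. Then $\Psi X\equiv X^1\pmod{\mathfrak m^{k+1}}$. Taking $k\ge2K$ gives (11). ∎

### 5.3 Proof of Theorem 3.2

We assume the hypotheses of Theorem 3.2, with $\rho_1$ everywhere nonzero. The ideal $J$ contains $\rho_1^{2K}$ times every real polynomial in $\rho$. By the Stone–Weierstrass theorem, $J$ is dense in $C(\Sigma)$.

**Lemma 9.** *Let $B_1,\dots,B_q$ be directions. Let $f_k:[0,1]\to C(\Sigma)$ be continuous, with $f_k(0)=0$ and $f_k(1)\in J$. Then $\Psi(t):=\prod_k(I+f_k(t)B_k)$ can be approximated uniformly on $[0,1]\times\Sigma$ by solutions $\Phi_u$ of (2) with $\Phi_u(1)=\Psi(1)$.*

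*Proof.* Take a fine partition of $[0,1]$. At its interior points, replace the values of the $f_k$ by nearby elements of $J$. On each subinterval, move the coefficients linearly from their old values to their new ones, one coefficient at a time. The resulting path is uniformly close to $\Psi$ and has the same endpoints.

Each piece of this path has the form $s\mapsto(I+sf\,gB_kg^{-1})\Psi'$. Here $f\in J$, the matrix $\Psi'$ is the initial value of the piece, and $g$ is the product of the factors to the left of the $k$th. By Theorem 4.1, $f\,gB_kg^{-1}$ is realizable. So each piece can be followed within any tolerance and with the exact endpoint. ∎

**Lemma 10.** *Let $\Theta$ be a compact metric space and let $Z:[0,1]\times\Theta\to Q$ be continuous. There are finitely many constant directions $B_k$ and continuous real functions $c_k$ such that*

$$Z(s,\theta)=\prod_k\bigl(I+c_k(s,\theta)B_k\bigr)\,Z(0,\theta).$$

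*Moreover, $c_k(s,\theta)=0$ whenever $Z(\cdot,\theta)$ is constant on $[0,s]$.*

*Proof.* The constant directions $S_{ijk}$ and $A_{ij}-A_{ji}=(e_i+e_j)(e_j-e_i)^\top$ span $\mathbb A^*$. List them as $B_k$. By Lemma 2, the map $c\mapsto\prod_k(I+c_kB_k)X$ is a submersion at $c=0$ for every $X\in Q$.

Restrict this map to the orthogonal complement of the kernel of its differential. The inverse function theorem gives a smooth solution $c(X,X')$ of $\prod_k(I+c_kB_k)X=X'$ near the diagonal of $Q\times Q$, with $c(X,X)=0$. Now take a fine partition $(s_j)$ of $[0,1]$. Compose the products with coefficients

$$c\bigl(Z(\min\{s,s_{j-1}\},\theta),\ Z(\min\{s,s_j\},\theta)\bigr).\qquad∎$$

*Proof of Theorem 3.2.* Let $\mathcal Q:=C(\Sigma,Q)$, with the uniform distance. Choose $\eta<\epsilon/4$ so small that the $\eta$-neighborhood of the path $\hat X$ lies in $\mathcal Q$.

We first achieve (11) without leaving the $\eta$-ball about $X^0$. Take an input that generates the matrix $\Phi$ in (11). Cut it into pieces so short that, during each piece, any profile starting in the ball moves by less than $\eta/3$. After each piece, insert an input that follows the straight segment back to $X^0$ within $\eta/3$. Such an input exists by Lemma 10 with $\Theta=\Sigma$ and by Lemma 9, after a small perturbation that puts the final coefficients in $J$.

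The inserted inputs generate elements of $\Gamma'$, which are congruent to $I$ modulo $J$. So we arrive at a strongly nondegenerate profile $X$ in the ball with $X\equiv X^1\pmod J$.

By Proposition 5.2, $X^1=\prod_k(I+f_kB_k)X$ with $f_k\in J$. Put $\Psi(t):=\prod_k(I+tf_kB_k)$. We now have two paths from $X$ to $X^1$ in $\mathcal Q$:

$$\Psi(t)X\qquad\text{and}\qquad\tilde X(t):=\hat X(t)+(1-t)(X-X^0).$$

Since $\Sigma$ is an interval, $\mathcal Q$ is homotopy equivalent to $Q$. By (A3), the Stiefel manifold of $n$-frames in $\mathbb R^{N-1}$ is simply connected. So the two paths are homotopic with fixed endpoints. Apply Lemma 10 to this homotopy, with $\Theta=[0,1]\times\Sigma$. We obtain

$$\tilde X(t)=\prod_l\bigl(I+c_l(t)B_l'\bigr)\,\Psi(t)X,\qquad c_l(0)=c_l(1)=0 .$$

By Lemma 9, some input follows $\tilde X$ within $\eta$ and ends exactly at $X^1$.

Run the first stage on a short initial time interval and the second stage on the rest. By uniform continuity of $\hat X$, the total error is less than $\epsilon$ if the initial interval is short enough. ∎

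## 6. Conclusions

Under (A1)–(A3), we determined the set of profiles that the ensemble formation system reaches exactly from a strongly nondegenerate profile. It is described by growth and nondegeneracy on the complex parameter curve, together with a finite-order condition at the origin that depends on the digraph. On an interval, under the hypotheses of [1] on the parameterization functions, exact arrival is compatible with following any nondegenerate path to the target.

Three cases remain open.

- For the cycles excluded by (A2), an oscillation involves all the agents, and no follower is left for the construction of Section 4.2.
- For $N=n+2$, Proposition 3.3 exhibits a topological obstruction. We do not know whether there are others, for example when $\rho=(1,\sigma)$.
- When the Zariski closure of $\rho(\Sigma)$ has dimension two or more, Lemma 7 is not available, and we do not know the reachable set.

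## Appendix

*Proof of Lemma 1.* An identity $\sum f_jg_j=1$ in $R$ implies the lower bound. For the converse, we use two published results.

- By [14], finitely many entire functions of exponential type on $\mathbb C^r$ generate the ring of all such functions if the sum of their moduli is at least $C^{-1}e^{-C\|z\|}$ everywhere.
- By [15], a real polynomial $F$ on a Euclidean space, with nonempty zero set $Z$, satisfies $|F(x)|\ge C^{-1}\operatorname{dist}(x,Z)^{\mu}(1+\|x\|)^{-\mu'}$ for some $C,\mu,\mu'>0$.

Choose representatives $f_j\in\mathcal E_r$. Their gradients have exponential growth. So a lower bound of the assumed form persists at all $z$ with $\operatorname{dist}(z,\mathcal C)\le C_1^{-1}e^{-C_1\|z\|}$, for $C_1$ large.

Let $F_1,\dots,F_q$ be real generators of the ideal of $\mathcal C$. Apply the second result to $\sum|F_l|^2$ on $\mathbb R^{2r}$. It gives $\sum|F_l(z)|\ge C^{-1}e^{-C\|z\|}$ at all remaining points.

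The first result now yields $\sum f_jg_j+\sum F_lg_l'=1$, with coefficients of exponential type. Replace each coefficient $g$ by $\frac12\bigl(g(z)+\overline{g(\bar z)}\bigr)$, and restrict to $\mathcal C$. ∎

*Proof of Lemma 6.* Write $f=\sum_{k\ge1}f_kz^k/k!$, so that $|f_k|\le C^k$. For large $a>0$, put

$$\beta(\zeta):=\sum_{k\ge1}f_k\,a^{-k-2}\zeta^{-k-1}.$$

We work in the Banach algebra of series $\psi=\sum_{k\in\mathbb Z}\psi_k\omega^k$ on the circle $|\omega|=1$, with norm $\sum(1+|k|)|\psi_k|$. Its elements are $C^1$. Let $\Pi_+$ be the projection onto the terms with $k\ge1$.

For $\psi=\Pi_+\psi$ with $\|\psi\|\le\frac12$, put $\phi:=\omega(1+\psi)$. Then $\|\phi^{-1}\|\le4$. As $a\to\infty$, both the norm and the Lipschitz constant of $\psi\mapsto\beta(\phi)$ on this ball tend to zero. So, for large $a$, the contraction principle gives a solution of

$$\psi=\Pi_+\,\overline{\omega\beta(\phi)} .$$

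This equation says that $\bar\phi=\beta(\phi)+\chi/\omega$, where $\chi$ has no negative powers of $\omega$.

For $k\ge1$, the function $\chi\phi^k\phi'/\omega$ extends holomorphically to the unit disc, so its integral over the circle vanishes. The curve $\phi$ winds once about $0$ and lies in $\{|\zeta|\ge\frac12\}$, where $\beta$ converges uniformly. Hence

$$\oint\bar\phi\,\phi^k\,d\phi=\oint\beta(\phi)\phi^k\,d\phi=2\pi\mathrm i\,f_ka^{-k-2},\qquad k\ge1.$$

For $k=0$, the integral on the left equals $2\pi\mathrm i\,b^2$, where $b^2:=\sum_jj|\phi_j|^2>0$. Along the curve $\zeta=a\phi$, we therefore have

$$\oint\bar\zeta e^{z\zeta}d\zeta=2\pi\mathrm i\,\bigl(f(z)+a^2b^2\bigr).$$

The clockwise circle $|\zeta|=ab$ contributes $-2\pi\mathrm i\,a^2b^2$. Join each of the two curves to $0$ by a segment traversed in both directions. The resulting closed curve is $\gamma$. ∎
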